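# The Exact Parameter Range for Split General Systems of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split general system of variational inequalities, together with the fixed point problems of two nonexpansive mappings, in real Hilbert spaces. A recent theorem of Worapun and Kangtunyakarn requires four inverse strongly monotone operators, each with a parameter smaller than twice its modulus. Let $s,t$ be the ratios of parameter to modulus in the first space. For consistent problems, we prove that an explicit Halpern-type method converges strongly whenever $s+t\le4$ and $(s,t)\ne(2,2)$. The operators in the second space need only be monotone and Lipschitz continuous, and their parameters are unrestricted. At $(s,t)=(2,2)$, convergence holds if these operators are inverse strongly monotone and their two ratios have sum at most $4$. For four inverse strongly monotone operators this range is exact: outside it, no method based on operator evaluations converges, even weakly, on all uniquely solvable instances in infinite dimensions. For a single system, we obtain a similar dichotomy for all nondegenerate classes of Lipschitz operators defined by homogeneous quadratic inequalities.

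**Keywords.** Halpern iteration; Nonexpansive mappings; Scaled relative graph; Split general system of variational inequalities; Strong convergence.

## 1. Introduction

Many equilibrium problems take the form of a variational inequality. Given a nonempty closed convex subset $C$ of a real Hilbert space and an operator $A$, one seeks $x\in C$ with $\langle Ax,v-x\rangle\ge0$ for all $v\in C$. We write $VI(C,A)$ for the solution set. Split problems impose a second requirement on a linear image of the unknown. The basic examples are the split feasibility problem of Censor and Elfving [7] and the split variational inequality problem of Censor, Gibali and Reich [8].

Throughout, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $D:H_1\to H_2$ is bounded and linear. For operators $A,B$ on $H_1$ and $\lambda,\mu>0$, the general system of Ceng, Wang and Yao [6] asks for $(x,y)\in C\times C$ such that
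$$
\langle\lambda Ay+x-y,v-x\rangle\ge0,\qquad \langle\mu Bx+y-x,v-y\rangle\ge0\qquad(v\in C).\tag{1.1}
$$
With $U=I-\lambda A$ and $V=I-\mu B$, its solution set is
$$
\Omega=\{(x,y):x=P_CUy,\ y=P_CVx\}.
$$
Operators $\bar A,\bar B$ on $H_2$, parameters $\bar\lambda,\bar\mu>0$ and the set $Q$ define $\bar U,\bar V,\bar\Omega$ in the same way. The split general system of variational inequalities (SGSV) of Siriyan and Kangtunyakarn [18] has the solution set
$$
\Sigma=\{(x,y)\in\Omega:(Dx,Dy)\in\bar\Omega\}.
$$
For nonexpansive $T,S:C\to C$ with fixed point sets $F(T),F(S)$, put
$$
\mathfrak I=\{x\in F(T)\cap F(S):(x,y)\in\Sigma\text{ for some }y\}.
$$
When the operators are inverse strongly monotone with moduli $a,b,\bar a,\bar b$, we write
$$
s=\lambda/a,\qquad t=\mu/b,\qquad \bar s=\bar\lambda/\bar a,\qquad \bar t=\bar\mu/\bar b.
$$

Extending [18], Worapun and Kangtunyakarn [21, Theorem 3.1] considered the iteration
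$$
\begin{cases}v_n=G_C(x_n-\eta D^*(I-G_Q)Dx_n),\\ x_{n+1}=\alpha_nu+\beta_nT(c_nv_n+(1-c_n)Sv_n),\end{cases}\tag{1.2}
$$
where $G_C=P_CUP_CV$ and $G_Q=P_Q\bar UP_Q\bar V$. They state strong convergence to $P_{\mathfrak I}u$ under assumptions which imply
$$
s<2,\qquad t<2,\qquad \bar s<2,\qquad \bar t<2.\tag{1.3}
$$
Their statement also needs a condition on $c_n$; see Remark 4.4.

The parameters in (1.1) are part of the problem, since changing them generally changes $\Omega$. Thus (1.3) restricts the problems that can be treated. The restriction $s,t<2$ goes back to [6] and persists in work as recent as [19]. Verma [20] treats related systems with relaxed cocoercive operators. The closest tools we know for passing beyond $s,t<2$ are the composition rules of Bartz, Dao and Phan [2] and Giselsson and Moursi [9]. They imply that a relaxation of $G_C$ is averaged when $s,t<4$ and $(4-s)(4-t)>4$. This is a proper part of the triangle $s+t\le4$.

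In this paper we prove the following results. The convergence statements assume $\mathfrak I\ne\emptyset$ and the control conditions of Theorem 3.1.

1. If $s+t\le4$ and $(s,t)\ne(2,2)$, a modification of (1.2) converges strongly to $P_{\mathfrak I}u$ for all monotone Lipschitz $\bar A,\bar B$ and all $\bar\lambda,\bar\mu>0$. It does not use $\|D\|$ (Theorem 3.1).
2. For four inverse strongly monotone operators, a method based on operator evaluations that works in all Hilbert spaces exists if and only if
$$
\big[s+t\le4\ \text{ and }\ (s,t)\ne(2,2)\big]\quad\text{or}\quad\big[s=t=2\ \text{ and }\ \bar s+\bar t\le4\big]\tag{1.4}
$$
(Corollary 4.1).
3. For the single system (1.1), with operator classes described by the profiles of Section 2, such a method exists exactly when the product of the two profiles lies within a certain parabola (Corollary 4.2).

The second pair of parameters can be left free because, in case 1, the first system determines the difference $x-y$. Once this difference is fixed, the second system becomes monotone.

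Several ingredients are classical. We use Halpern's anchoring [10], Korpelevich's extragradient step [13], a weighted product formulation as in [12], and a step size tied to the regularization parameter as in [5]. The constant difference $x-y$ is an analogue of the displacement vector of two convex sets [3]. Other borrowed ideas are credited where they occur.

## 2. Preliminaries

An operator $A$ is $a$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$ for all $x,y$. We take $A,B,\bar A,\bar B$ to be defined on the whole spaces, as (1.2) already requires. An $a$-inverse strongly monotone operator on a subset always has such an extension, by the Kirszbraun–Valentine theorem applied to $I-2aA$.

We use the following standard facts [4]. Metric projections satisfy
$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle.$$
If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex, and $I-T$ is demiclosed at zero: $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. If $A$ is monotone and continuous, then $x\in C$ belongs to $VI(C,A)$ exactly when $\langle Av,v-x\rangle\ge0$ for all $v\in C$ (Minty's lemma).

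The letter $M$ denotes a constant that may change from line to line. It never depends on the iteration index or on the variable point.

**Lemma 2.1** ([22]). *Let $L_n,\theta_n,\varepsilon\ge0$ and $\delta_n\in[0,1]$, with $\sum\delta_n=\infty$ and $\sum\theta_n<\infty$. If $L_{n+1}\le(1-\delta_n)L_n+\delta_n\varepsilon+\theta_n$ for large $n$, then $\limsup L_n\le\varepsilon$.*

This is the usual case $\varepsilon=0$ applied to $\max\{L_n-\varepsilon,0\}$. The next lemma is essentially due to Korpelevich [13].

**Lemma 2.2.** *Let $\mathcal A$ be monotone and $\ell$-Lipschitz on a Hilbert space, let $Z$ be nonempty, closed and convex, and let $\tau>0$ satisfy $\tau\ell<1$. Put*
$$Rz=P_Z(z-\tau\mathcal Az),\qquad Wz=P_Z(z-\tau\mathcal ARz).$$
*Then $W$ is Lipschitz, $(1-\tau\ell)\|z-Rz\|\le\|z-Wz\|$, the set $F(W)=VI(Z,\mathcal A)$ is closed and convex, and $I-W$ is demiclosed at zero. With $\rho=(1-\tau\ell)/2$,*
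$$
\|Wz-p\|^2\le\|z-p\|^2-\rho\|z-Wz\|^2\qquad(p\in F(W)).\tag{2.1}
$$

We call $W$ an *extragradient map* of $\mathcal A$ on $Z$.

*Proof.* Lipschitz continuity is clear. The bound $\|Wz-Rz\|\le\tau\ell\|z-Rz\|$ gives the residual estimate and $F(W)=F(R)=VI(Z,\mathcal A)$. This set is closed and convex by Minty's lemma.

The projection inequality and $\langle\mathcal ARz,Rz-p\rangle\ge0$ give
$$
\|Wz-p\|^2\le\|z-p\|^2-\|z-Rz\|^2-\|Rz-Wz\|^2+2\langle z-\tau\mathcal ARz-Rz,Wz-Rz\rangle.
$$
By the definition of $Rz$, the last term is at most
$$2\tau\langle\mathcal Az-\mathcal ARz,Wz-Rz\rangle\le\tau\ell\big(\|z-Rz\|^2+\|Rz-Wz\|^2\big).$$
This proves (2.1).

Finally, let $z_n\rightharpoonup z$ and $z_n-Wz_n\to0$. Then $z_n-Rz_n\to0$, so $z\in Z$ and $\liminf\langle\mathcal Az_n,v-z_n\rangle\ge0$ for $v\in Z$. Monotonicity gives $\langle\mathcal Av,v-z\rangle\ge0$, and Minty's lemma applies. □

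We describe classes of operators by their scaled relative graphs [17]. For the role of convexity in this setting, see also [16].

A *profile* is a compact set $K\subset\mathbb C$, symmetric about the real axis, such that
$$K^\sharp=\{(\operatorname{Re}z,|z|^2):z\in K\}$$
is convex and has nonempty interior. A pair of vectors $(h,\hat h)$ *obeys* $K$ if $(\langle\hat h,h\rangle,\|\hat h\|^2)\in\|h\|^2K^\sharp$. A mapping $U$ *has profile* $K$ if every pair $(x-x',Ux-Ux')$ obeys $K$.

Any family of nonstrict homogeneous linear inequalities among $\|x-x'\|^2$, $\langle Ax-Ax',x-x'\rangle$ and $\|Ax-Ax'\|^2$ defines a profile for $I-\lambda A$, provided that the resulting set $K^\sharp$ is bounded and has nonempty interior. In particular, $A$ is $a$-inverse strongly monotone exactly when
$$
\|Ux-Ux'-(1-\tfrac s2)(x-x')\|\le\tfrac s2\|x-x'\|\quad\text{for all }x,x',\tag{2.2}
$$
that is, when $U$ has as a profile the disc $\Delta_s$ with diameter $[1-s,1]$.

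A pair of profiles $(K,K')$ is *parabolic* if
$$
|zw|+\operatorname{Re}(zw)\le2\qquad(z\in K,\ w\in K').
$$
Equivalently, all products $zw$ lie in the region $(\operatorname{Im}\zeta)^2\le4(1-\operatorname{Re}\zeta)$. For $|\nu|=1$ we have
$$
\operatorname{Re}(z\nu)\operatorname{Re}(w\bar\nu)=\tfrac12\operatorname{Re}(zw)+\tfrac12\operatorname{Re}(z\bar w\nu^2).\tag{2.3}
$$
Hence $(K,K')$ is parabolic exactly when (2.3) never exceeds $1$.

For $\kappa>0$, define
$$
\mathcal A(x,y)=\big(x-Uy,\ \kappa(y-Vx)\big).\tag{2.4}
$$
Then $\Omega=VI(C\times C,\mathcal A)$.

**Lemma 2.3.** *If $U,V$ have a parabolic pair of profiles $(K,K')$, then $\mathcal A$ is Lipschitz, and it is monotone for some $\kappa>0$ depending only on $K,K'$.*

*Proof.* Profiles are bounded, so $\mathcal A$ is Lipschitz. Let $\mathcal F\subset\mathbb R^2$ consist of all points
$$(f_1,f_2)=\big(\langle\hat k-h,h\rangle,\ \langle\hat h-k,k\rangle\big),$$
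where $(k,\hat k)$ obeys $K$ and $(h,\hat h)$ obeys $K'$ in some Hilbert space. Scaling, orthogonal direct sums and the convexity of $K^\sharp,K'^\sharp$ show that $\mathcal F$ is a convex cone. This is the device behind the lossless S-procedure [14].

Suppose $f_1,f_2>0$. Then $h,k\ne0$. Let $\theta\in[0,\pi]$ be their angle, and put $\nu=e^{i\theta}$. For some $z\in K$ with $\operatorname{Im}z\le0$, the vector $\hat k-(\operatorname{Re}z)k$ is orthogonal to $k$ and has norm $|\operatorname{Im}z|\,\|k\|$. Therefore
$$\|h\|^2<\langle\hat k,h\rangle\le\operatorname{Re}(z\nu)\|h\|\|k\|.$$
Similarly, $\|k\|^2<\operatorname{Re}(w\bar\nu)\|h\|\|k\|$ for some $w\in K'$. Then (2.3) exceeds $1$, a contradiction.

Separating $\mathcal F$ from the open positive quadrant gives $\kappa_1,\kappa_2\ge0$, not both zero, with $\kappa_1f_1+\kappa_2f_2\le0$ on $\mathcal F$. The choice $\hat k\ne0$, $h=\hat k/2$ gives $f_1>0$, and likewise $f_2$ can be positive. So both weights are positive, and $\kappa=\kappa_2/\kappa_1$ makes $\mathcal A$ monotone. □

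**Lemma 2.4.** *If $(k,\hat k)$ obeys $\Delta_s$, then, for every $h$,*
$$
2\langle h-\hat k,h\rangle\ge\|h\|^2-\|k\|^2+(1-\tfrac s2)\|h-k\|^2+\tfrac s2(\|h\|-\|k\|)^2.\tag{2.5}
$$
*The pair $(\Delta_s,\Delta_t)$ is parabolic if and only if $s+t\le4$, and then one may take $\kappa=1$.*

*Proof.* As in (2.2), $2\langle\hat k,h\rangle\le(2-s)\langle k,h\rangle+s\|k\|\|h\|$, which rearranges to (2.5). Adding the corresponding inequality for $\Delta_t$ shows that $\kappa=1$ works when $s+t\le4$.

For $|\nu|=1$, put $r=1-\operatorname{Re}\nu$. The maxima of $\operatorname{Re}(z\nu)$ on $\Delta_s$ and of $\operatorname{Re}(w\bar\nu)$ on $\Delta_t$ are $1-(1-s/2)r$ and $1-(1-t/2)r$. If $s+t>4$, their product exceeds $1$ for small $r>0$. If $s+t\le4$, their sum is at most $2$, so (2.3) is at most $1$ when both factors are positive. Replacing $\nu$ by $-\nu$ covers two negative factors. □

**Lemma 2.5.** *In the setting of Lemma 2.3, let $W$ be an extragradient map of $\mathcal A$ on $C\times C$, and let $\mathbf p=(p,q)\in\Omega$. For $\mathbf z=(x,y)\in H_1\times H_1$, put $d=\|\mathbf z-\mathbf p\|$ and $\sigma=\|\mathbf z-W\mathbf z\|$. Then*
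$$
d\le M(\|x-p\|+\sigma).\tag{2.6}
$$
*If the profiles are $\Delta_s,\Delta_t$ with $s+t\le4$ and $(s,t)\ne(2,2)$, then also*
$$
\|(x-y)-(p-q)\|\le M\sigma^{1/4}d^{3/4}.\tag{2.7}
$$
*In that case $x-y$ is constant on $\Omega$.*

*Proof.* Put $h=x-p$, $k=y-q$, $\hat h=Vx-Vp$, $\hat k=Uy-Uq$ and $R\mathbf z=(x',y')$. Lemma 2.2 gives $\sigma\le2d$ and $\|\mathbf z-R\mathbf z\|\le M\sigma$. Since $R\mathbf p=\mathbf p$, the projection inequality yields
$$\tau\langle h-\hat k,x'-p\rangle\le\langle x-x',x'-p\rangle.$$
Substitute $x'-p=h-(x-x')$, and argue in the same way in the second coordinate. We obtain
$$
\langle h-\hat k,h\rangle\le M\sigma d,\qquad\langle k-\hat h,k\rangle\le M\sigma d.
$$
The second inequality gives $\|k\|^2\le Md(\|h\|+\sigma)$, and (2.6) follows.

For the discs, (2.5) now gives
$$
\begin{aligned}
\|h\|^2-\|k\|^2+(1-\tfrac s2)\|h-k\|^2+\tfrac s2(\|h\|-\|k\|)^2&\le M\sigma d,\\
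\|k\|^2-\|h\|^2+(1-\tfrac t2)\|h-k\|^2+\tfrac t2(\|h\|-\|k\|)^2&\le M\sigma d.
\end{aligned}
$$
Adding them and using $s+t\le4$, we get $(\|h\|-\|k\|)^2\le M\sigma d$. Hence $\big|\|h\|^2-\|k\|^2\big|\le M\sigma^{1/2}d^{3/2}$. At least one of $s,t$ is smaller than $2$. The corresponding inequality and $\sigma\le2d$ give $\|h-k\|^2\le M\sigma^{1/2}d^{3/2}$, which is (2.7). □

## 3. The Convergence Theorem and Its Sharpness

We work under either of the following hypotheses.

**(H1)** $A,B$ are inverse strongly monotone, $s+t\le4$ and $(s,t)\ne(2,2)$. The operators $\bar A,\bar B$ are monotone and Lipschitz, and $\bar\lambda,\bar\mu>0$ are arbitrary.

**(H2)** Each of $(U,V)$ and $(\bar U,\bar V)$ has a parabolic pair of profiles.

In both cases, choose $\kappa$ by Lemma 2.3 or 2.4, and let $W$ be an extragradient map of (2.4) on $C\times C$. Under (H2), define $\bar W$ in the same way for the second system. Under (H1), put
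$$
\bar{\mathcal A}_g(x,y)=\big(g+\bar\lambda\bar A(x-g),\ -g+\bar\mu\bar B(y+g)\big)\qquad(g,x,y\in H_2).
$$
These operators are monotone and have a common Lipschitz constant. Let $\bar W_g$ be their extragradient maps on $Q\times Q$, with a step independent of $g$, and set $\bar W(x,y)=\bar W_{x-y}(x,y)$. Finally, write $\mathbf D(x,y)=(Dx,Dy)$.

**Theorem 3.1.** *Assume (H1) or (H2). Let $T,S:C\to C$ be nonexpansive, and suppose $\mathfrak I\ne\emptyset$. For $u,x_1,y_1\in H_1$, define $\mathbf z_n=(x_n,y_n)$ by*
$$
\begin{cases}
(v_n,y_{n+1})=W\big(\mathbf z_n-\eta_n\mathbf D^*(I-\bar W)\mathbf D\mathbf z_n\big),\qquad\eta_n=\alpha_n^{9/10},\\
x_{n+1}=\alpha_nu+\beta_nT(c_nv_n+(1-c_n)Sv_n),
\end{cases}\tag{3.1}
$$
*where $\alpha_n,\beta_n\in[0,1]$ and $c_n\in(0,1)$ satisfy*

(i) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

(iii) $\theta_n:=1-\alpha_n-\beta_n\ge0$ *and* $\sum\theta_n<\infty$;

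(iv) $\alpha_n/(c_n(1-c_n))\to0$.

*Then $\mathfrak I$ is closed and convex, and $(x_n,y_n)$ converges strongly to the pair $(p,q)\in\Sigma$ with $p=P_{\mathfrak I}u$ and $q=P_CVp$.*

Conditions (i)–(iii) are those of [21]. Given (i), condition (iv) holds for any constant $c_n\in(0,1)$.

*Proof.* **Step 1.** *We describe $\Sigma$ by two extragradient maps.*

Under (H2), put $W^\circ=\bar W$. Under (H1), let $g$ be the common value of $x-y$ on $\Omega$, and put $W^\circ=\bar W_{Dg}$. For $(x,y)\in\Omega$ we then have
$$\bar{\mathcal A}_{Dg}(Dx,Dy)=(Dx-\bar UDy,\ Dy-\bar VDx).$$
In both cases, therefore,
$$
\Sigma=\{\mathbf z\in F(W):\mathbf D\mathbf z\in F(W^\circ)\}.\tag{3.2}
$$
So $\Sigma$ is closed and convex. Since $y=P_CVx$ on $\Sigma$ and $P_CV$ is continuous, $\mathfrak I$ is also closed and convex. Let $\mathbf p=(p,q)$ be as in the statement.

The point $\bar W_{g'}\mathbf w$ is Lipschitz in $g'$, uniformly in $\mathbf w$. Hence (2.7) gives, under (H1),
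$$
\|\bar W\mathbf D\mathbf z-W^\circ\mathbf D\mathbf z\|\le M\|\mathbf z-W\mathbf z\|^{1/4}\|\mathbf z-\mathbf p\|^{3/4}.\tag{3.3}
$$
Under (H2), the left side is zero.

**Step 2.** *We estimate the first line of (3.1).*

Put $\mathbf v_n=(v_n,y_{n+1})$, $d_n=\|\mathbf z_n-\mathbf p\|$ and
$$\sigma_n=\|(I-W)\mathbf z_n\|,\qquad\bar\sigma_n=\|(I-W^\circ)\mathbf D\mathbf z_n\|,\qquad e_n=(\sigma_n^2+\bar\sigma_n^2)^{1/2}.$$
We claim the following.

(a) For every $\Lambda\ge1$ and all large $n$, $\ \|\mathbf v_n-\mathbf p\|^2\le(1+\alpha_n/\Lambda)d_n^2-\Lambda\alpha_ne_n^2$.

(b) $e_n\le Md_n$, $\ d_n\le M(\|x_n-p\|+e_n)$, and $\|x_n-v_n\|\le Me_n+o(1)d_n$.

(c) If $e_{n_j}\to0$ and $\mathbf z_{n_j}\rightharpoonup\mathbf z$, then $\mathbf z\in\Sigma$.

Property (c) follows from (3.2) and demiclosedness. The first two parts of (b) follow from (2.1) and (2.6). Let $\mathbf k_n$ be the argument of $W$ in (3.1). By (3.3), $\|\mathbf k_n-\mathbf z_n\|\le M\eta_nd_n$. Since $W$ is Lipschitz, this gives the last part of (b), and also
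$$
\|\mathbf k_n-W\mathbf k_n\|^2\ge\tfrac12\sigma_n^2-M\eta_n^2d_n^2.
$$
Inequality (2.1) for $W^\circ$ implies $2\langle(I-W^\circ)\mathbf D\mathbf z_n,\mathbf D\mathbf z_n-\mathbf D\mathbf p\rangle\ge\bar\sigma_n^2$. Expanding the square and using (3.3), we get
$$
\|\mathbf k_n-\mathbf p\|^2\le d_n^2-\eta_n\bar\sigma_n^2+M\eta_n\sigma_n^{1/4}d_n^{7/4}+M\eta_n^2d_n^2.
$$
Let $\rho$ be the constant in (2.1) for $W$. By Young's inequality with exponents $8$ and $8/7$, the third term on the right is at most $\frac\rho4\sigma_n^2+M\eta_n^{8/7}d_n^2$. Applying (2.1) at $\mathbf k_n$ now gives
$$
\|\mathbf v_n-\mathbf p\|^2\le(1+M\eta_n^{8/7})d_n^2-\tfrac\rho4\sigma_n^2-\eta_n\bar\sigma_n^2.
$$
Since $\eta_n^{8/7}=\alpha_n^{36/35}$, $\eta_n=\alpha_n^{9/10}$ and $\alpha_n\to0$, property (a) follows.

The remaining steps use the first line of (3.1) only through (a)–(c) and $v_n\in C$.

**Step 3.** *We prove that $\{\mathbf z_n\}$ is bounded.*

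Put
$$w_n=c_nv_n+(1-c_n)Sv_n,\qquad r_n=e_n^2+\|v_n-Sv_n\|^2,\qquad\gamma_n=\langle u-p,x_{n+1}-p\rangle.$$
By (b), there is $\delta\in(0,1)$ such that $2\delta d_n^2\le\|w_n-p\|^2+r_n$ for large $n$. Also,
$$\|w_n-p\|^2\le\|v_n-p\|^2-c_n(1-c_n)\|v_n-Sv_n\|^2.$$
From $x_{n+1}-p=\beta_n(Tw_n-p)+\alpha_n(u-p)-\theta_np$, we obtain
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|w_n-p\|^2+2\alpha_n\gamma_n+2\theta_n\|p\|d_{n+1}.$$
Adding $\|y_{n+1}-q\|^2$ and combining these estimates gives
$$
d_{n+1}^2\le\|\mathbf v_n-\mathbf p\|^2-c_n(1-c_n)\|v_n-Sv_n\|^2-2\delta\alpha_nd_n^2+\alpha_nr_n+2\alpha_n\gamma_n+2\theta_n\|p\|d_{n+1}.
$$
Given $\Lambda\ge0$, use (iv), and use (a) with the constant $\max\{1/\delta,2\Lambda+1\}$. For all large $n$,
$$
d_{n+1}^2\le(1-\delta\alpha_n)d_n^2+2\alpha_n(\gamma_n-\Lambda r_n)+2\theta_n\|p\|d_{n+1}.\tag{3.4}
$$
Since $\gamma_n\le\|u-p\|d_{n+1}$, it follows that
$$d_{n+1}\le(1-\delta\alpha_n/2)d_n+2\alpha_n\|u-p\|+2\theta_n\|p\|.$$
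By Lemma 2.1, $d_*:=\sup_nd_n<\infty$. The sequences $v_n,w_n,r_n,\gamma_n$ are then bounded too.

**Step 4.** *We prove that, for every $\varepsilon>0$, there are $N\ge1$ and $\Lambda\ge0$ with*
$$
\frac1N\sum_{i=0}^{N-1}(\gamma_{n+i}-\Lambda r_{n+i})\le\varepsilon\quad\text{for all large }n.\tag{3.5}
$$

Suppose this fails for some $\varepsilon$, and fix $N$. Choose $n_j\to\infty$ such that the inequality fails for $n=n_j$ and $\Lambda=j$. Then $r_{n_j+i}\to0$ for $0\le i<N$. After passing to a subsequence, each of the $N$ sequences $\mathbf z_{n_j+i}$ converges weakly. By (b), (c) and the demiclosedness of $I-S$, the limits lie in $\Sigma$ and have first coordinates in $F(S)$. By convexity, the same holds for their mean $\mathbf m_N$. Denote its first coordinate by $m=m_N$.

We now use the averaging argument of nonlinear ergodic theory [1]. Along $n=n_j+i$, both $x_{n+1}-Tw_n$ and $w_n-x_n$ tend to zero. Hence
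$$
\begin{aligned}
\|x_{n+1}-Tm\|^2&\le\|x_n-m\|^2+o(1)\\
&=\|x_n-Tm\|^2+2\langle x_n-Tm,Tm-m\rangle+\|Tm-m\|^2+o(1).
\end{aligned}
$$
Sum over $0\le i<N$ and let $j\to\infty$. Since $\|x_n-Tm\|\le2d_*$, we get
$$\|m_N-Tm_N\|^2\le4d_*^2/N.$$
The failure of (3.5) also gives
$$\langle u-p,m_N-p\rangle\ge\varepsilon-2d_*\|u-p\|/N.$$
Let $N\to\infty$ and take a weak cluster point of the bounded sequence $\mathbf m_N$. By the demiclosedness of $I-T$, its first coordinate $m_\infty$ lies in $\mathfrak I$. But $\langle u-p,m_\infty-p\rangle\ge\varepsilon$, which contradicts $p=P_{\mathfrak I}u$.

**Step 5.** *We prove that $d_n\to0$.*

Fix $\varepsilon>0$, take $N,\Lambda$ from Step 4, and put $\chi_n=\gamma_n-\Lambda r_n$. Define the bounded sequence
$$\phi_n=\phi_*+\sum_{i=0}^{N-1}\frac{N-1-i}{N}\chi_{n+i},$$
where the constant $\phi_*$ is chosen so that $\phi_n\ge0$. Then
$$\phi_n-\phi_{n+1}=\chi_n-\frac1N\sum_{i=0}^{N-1}\chi_{n+i},$$
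so $\chi_n\le\varepsilon+\phi_n-\phi_{n+1}$ for large $n$. By (3.4) and $\alpha_n\to0$, the numbers $L_n=d_n^2+2\alpha_n\phi_n$ eventually satisfy
$$
L_{n+1}\le(1-\delta\alpha_n)L_n+3\varepsilon\alpha_n+M\big(|\alpha_{n+1}-\alpha_n|+\theta_n\big).
$$
Lemma 2.1 gives $\limsup d_n^2\le3\varepsilon/\delta$. Since $\delta$ does not depend on $\varepsilon$, the proof is complete. □

We turn to sharpness. A *method* knows the spaces, the sets, $D,T,S,u$, the parameters and the classes of the four operators. It learns the operators themselves only by evaluation. At step $n$, it evaluates one of them at one point and outputs a vector $x_n$. These choices may depend arbitrarily on the earlier answers and on a random seed. We assume only that they are measurable in the seed. Any iteration using finitely many evaluations per step, such as (3.1), fits this description after repeating outputs.

Call a class of problems *solvable* if some deterministic method gives $x_n\to P_{\mathfrak I}u$ whenever $\mathfrak I\ne\emptyset$. Call it *unsolvable* if, for every method, it contains an instance in separable Hilbert spaces with $T=S=I$ and $\Sigma=\{(x^*,y^*)\}$ for which
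$$\mathbb P(x_n\rightharpoonup x^*)\le\tfrac12.$$
In particular, every deterministic method then fails to converge weakly to $x^*$ on some instance.

**Theorem 3.2.** *Let $(K,K')$ be a pair of profiles that is not parabolic. For any fixed positive $\lambda,\mu,\bar\lambda,\bar\mu$, each of the following classes is unsolvable:*

(a) *$U,V$ have profiles $K,K'$, while $D=0$, $Q=H_2$ and $\bar A=\bar B=0$;*

(b) *$A,B$ are inverse strongly monotone with $s=t=2$, while $\bar U,\bar V$ have profiles $K,K'$.*

*Proof.* Let $\mathbb B$ be the closed unit ball of the real space $E=\ell^2$, with standard basis $(\mathbf e_j)$.

**Step 1.** *We embed an arbitrary Lipschitz variational inequality on $\mathbb B$ into (1.1).*

Choose $z\in K$ and $w\in K'$ with $|zw|+\operatorname{Re}(zw)>2$. Since $K^\sharp$ is the closure of its interior, we may assume that $(\operatorname{Re}z,|z|^2)$ is an interior point of $K^\sharp$. The maximum of (2.3) over $|\nu|=1$ exceeds $1$, and its minimum is at most $0$. It therefore equals $1$ for two distinct values of $\nu^2$, and hence for some nonreal $\nu$. Put $\omega=\operatorname{Re}(w\bar\nu)\nu$. Then
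$$
\omega\notin\mathbb R,\qquad\operatorname{Re}(w/\omega)=1,\qquad\operatorname{Re}(z\omega)=1.\tag{3.6}
$$

Regard $H=(E+iE)\times\mathbb C$ as a real Hilbert space. For $\xi\in\mathbb B$, put
$$\xi^+=(\xi,1),\qquad\xi^-=(\omega\xi,-1).$$
Let $Z_\pm=\{\xi^\pm:\xi\in\mathbb B\}$, and let $Z$ be the convex hull of $Z_+\cup Z_-$. This set is weakly compact, hence closed and bounded. For $h=(h_1,h_2)\in H$, put $\pi h=P_{\mathbb B}\operatorname{Re}(h_1/\omega)$. Then
$$P_{Z_+}h=(P_{\mathbb B}\operatorname{Re}h_1)^+,\qquad P_{Z_-}h=(\pi h)^-.$$

Let $\Phi:\mathbb B\to E$ have supremum norm and Lipschitz constant at most $1$. Define
$$
U_\Phi h=zh+(-\varepsilon\Phi(\pi h),\Lambda),\qquad V_0h=wh-(0,\Lambda).
$$
The mapping $V_0$ has profile $K'$. By the choice of $z$, there is $\varepsilon\in(0,1]$, independent of $\Phi$ and $\Lambda$, for which $U_\Phi$ has profile $K$.

Let $h\in Z$ and $k=P_{Z_+}U_\Phi h$. For $k'\in Z_-$,
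$$\langle U_\Phi h-k,k'-k\rangle\le M-2\Lambda,$$
with $M$ independent of $\Phi,\Lambda,h,k'$. For $k'\in Z_+$, the left side is nonpositive. Thus, for a sufficiently large fixed $\Lambda$, we have $P_ZU_\Phi=P_{Z_+}U_\Phi$ on $Z$. In the same way, $P_ZV_0=P_{Z_-}V_0$ on $Z$. By (3.6),
$$P_ZV_0\xi^+=\xi^-,\qquad P_ZU_\Phi\xi^-=\big(P_{\mathbb B}(\xi-\varepsilon\Phi(\xi))\big)^+.$$
Consequently, the system with data $(Z,U_\Phi,V_0)$ has the solution set
$$
\{(\xi^+,\xi^-):\xi\in VI(\mathbb B,\Phi)\}.\tag{3.7}
$$

**Step 2.** *We reduce both assertions to finding the zero of a function.*

For (a), take $H_1=H$ and $(C,U,V)=(Z,U_\Phi,V_0)$. Then $\Sigma$ is the set (3.7).

For (b), take $H_2=H$ and $(Q,\bar U,\bar V)=(Z,U_\Phi,V_0)$. Let $C=H_1=E\times E\times\mathbb R$, and put
$$
U(\xi,\xi',r)=V(\xi,\xi',r)=(\xi',\xi,-r),\qquad D(\xi,\xi',r)=(\xi+\omega\xi',r).
$$
The mapping $U=V$ is an isometric involution. So it has profile $\Delta_2$, and $\Omega=\{(x,Vx):x\in H_1\}$. As $\omega\notin\mathbb R$, the equation $Dx=\xi^+$ means $x=(\xi,0,1)$, and then $DVx=\xi^-$. Hence $\Sigma$ consists of the pairs $(x,Vx)$ with $x=(\xi,0,1)$ and $\xi\in VI(\mathbb B,\Phi)$.

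The Kakutani-type mapping $J\xi=(1-\|\xi\|,\xi_1,\xi_2,\dots)$ is a $\sqrt2$-Lipschitz self-map of $\mathbb B$ without fixed points (cf. [11]). For a $14$-Lipschitz function $\varphi:\mathbb B\to[0,8]$, the mapping
$$\Phi(\xi)=\tfrac1{100}\varphi(\xi)(\xi-J\xi)$$
is admissible in Step 1. The point $\xi-\varepsilon\Phi(\xi)$ is a convex combination of $\xi$ and $J\xi$, so it lies in $\mathbb B$. Therefore $VI(\mathbb B,\Phi)=\varphi^{-1}(0)$.

An evaluation of $U_\Phi$ needs one value of $\varphi$, and all other data are independent of $\varphi$. In both cases, $\xi$ is a fixed bounded linear function of the first component of a solution. If (a) or (b) were false, there would thus be a method evaluating $\varphi$ with the following property:

(∗) Whenever $\varphi$ has exactly one zero, the outputs $\zeta_n\in E$ converge weakly to it with probability greater than $1/2$.

**Step 3.** *We construct functions from trees of balls.*

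The *children* of a closed ball with centre $c$ and radius $r$ are the closed balls with centres $c+r\mathbf e_j/4$, $j\ge1$, and radius $r/8$. They are pairwise disjoint and lie within distance $3r/8$ of $c$. A *tree* is a family $\mathcal T$ consisting of $\mathbb B$ and some of its descendants, closed under taking parents. For a ball $X$ with centre $c$ and radius $r$, put
$$f_X(\xi)=\max\{r,\ 14\|\xi-c\|-6r\},\qquad\varphi_{\mathcal T}=\inf_{X\in\mathcal T}f_X.$$
The function $\varphi_{\mathcal T}:\mathbb B\to[0,8]$ is $14$-Lipschitz.

On $X$ we have $r\le f_X\le8r$. The parent $X'$ of $X$ has radius $8r$, and its centre is at distance $2r$ from $c$. Outside $X$, therefore,
$$f_{X'}(\xi)\le\max\{8r,14\|\xi-c\|-20r\}\le f_X(\xi).$$
Hence $\varphi_{\mathcal T}(\xi)$ is the infimum over only those balls of $\mathcal T$ that contain $\xi$. In particular, the zeros of $\varphi_{\mathcal T}$ are exactly the limit points of the infinite branches of $\mathcal T$.

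Let $X_0$ be the child of $\mathbb B$ centred at $\mathbf e_1/4$, and let $Y=\{\xi:\langle\xi,\mathbf e_1\rangle<1/8\}$. The limit of a branch through $X_0$ lies outside the closure of $Y$. The limit of any other branch lies in $Y$.

**Step 4.** *We refute (∗) by a resisting-oracle argument (cf. [15]).*

Write $\mathbb P_{\mathcal T}$ for probabilities in the run on $\varphi_{\mathcal T}$. Start with $\mathcal T_0=\{\mathbb B,X_0\}$. To form $\mathcal T_n$, select a ball of $\mathcal T_{n-1}$ and add a new child $X_n$ of it such that
$$
\mathbb P_{\mathcal T_{n-1}}(\text{one of the first }n\text{ queries lies in }X_n)\le2^{-n}.\tag{3.8}
$$
This is possible because these probabilities, summed over the infinitely many disjoint children, total at most $n$.

Let $\mathcal T=\bigcup_n\mathcal T_n$. Consider a seed outside all the events in (3.8) with indices greater than $n$. By induction on $k\ge n$, the first $n$ queries and answers are the same for all $\mathcal T_k$, and these queries avoid all $X_{k+1}$. They are therefore also the same for $\mathcal T$. Thus
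$$
|\mathbb P_{\mathcal T}(\zeta_n\in Y)-\mathbb P_{\mathcal T_n}(\zeta_n\in Y)|\le2^{-n}.\tag{3.9}
$$

We select the parents in rounds. In each round, first lengthen the branch through $X_0$ by one ball. Then start a new side branch at $\mathbb B$, and lengthen it until $\mathbb P_{\mathcal T_n}(\zeta_n\in Y)>1/2$.

If a round never ended, its side branch would be the only infinite branch of $\mathcal T$. Then (∗) and Fatou's lemma would give $\liminf\mathbb P_{\mathcal T}(\zeta_n\in Y)>1/2$, and (3.9) would end the round. So every round ends, and the only infinite branch of $\mathcal T$ passes through $X_0$.

Now (∗) and Fatou's lemma give $\limsup\mathbb P_{\mathcal T}(\zeta_n\in Y)<1/2$. On the other hand, (3.9) at the ends of the rounds shows that this upper limit is at least $1/2$. This contradiction proves the theorem. □

## 4. Applications

### 4.1. Inverse strongly monotone operators

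**Corollary 4.1.** *Fix positive moduli $a,b,\bar a,\bar b$ and parameters $\lambda,\mu,\bar\lambda,\bar\mu$. The class of all problems whose four operators are inverse strongly monotone with these moduli is solvable if (1.4) holds, and unsolvable otherwise.*

*Proof.* Inverse strongly monotone operators are monotone and Lipschitz. So the first alternative of (1.4) gives (H1), and the second gives (H2) by Lemma 2.4. If (1.4) fails, then either $s+t>4$, or $s=t=2$ and $\bar s+\bar t>4$. Apply Lemma 2.4 and Theorem 3.2(a) or (b), respectively. □

### 4.2. A single general system

**Corollary 4.2.** *Consider (1.1) with the fixed point constraints for $T,S$ and no second system. The class in which $U,V$ have given profiles $K,K'$ is solvable if $(K,K')$ is parabolic, and unsolvable otherwise.*

*Proof.* Take $D=0$, $Q=H_2$ and $\bar U=\bar V=I$, which have profile $\Delta_1$. Apply Theorem 3.1 under (H2), or Theorem 3.2(a). □

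Arguments based on Lipschitz constants require $|zw|\le1$ for $z\in K$ and $w\in K'$. Corollary 4.2 replaces this unit disc by the parabolic region.

It also shows that (H1) cannot be weakened to mere monotonicity in the first space. Monotone $\ell$-Lipschitz operators $A$, with $\ell>0$, correspond to the profile
$$K=\{z:\operatorname{Re}z\le1,\ |z-1|\le\lambda\ell\}.$$
Since $1+i\lambda\ell\in K$ and $1\in\Delta_t$, the pair $(K,\Delta_t)$ is never parabolic. This class is unsolvable however small $\lambda$ and $\mu$ are.

### 4.3. The original iteration

When both systems lie in the open triangle, it is enough to insert a damping factor into (1.2).

**Theorem 4.3.** *Let the four operators be inverse strongly monotone, with $s+t<4$ and $\bar s+\bar t<4$. Let $T,S$ be nonexpansive, and suppose $\mathfrak I\ne\emptyset$. Choose $\tau\in(0,1]$ such that*
$$\rho:=1-\tau+\tau\frac{(2-s)(2-t)}{2(4-s-t)}>0,$$
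*and choose $\bar\tau$ likewise for $\bar s,\bar t$. In (1.2), replace $G_C,G_Q$ by*
$$G=P_C\big((1-\tau)I+\tau UP_CV\big),\qquad\bar G=P_Q\big((1-\bar\tau)I+\bar\tau\bar UP_Q\bar V\big).$$
*If $\eta>0$, $\eta\|D\|^2<1$ and (i)–(iv) hold, then $x_n\to P_{\mathfrak I}u$.*

Small $\tau,\bar\tau$ are always admissible. Under (1.3), one may take $\tau=\bar\tau=1$, which is exactly (1.2).

*Proof.* For $x,x'\in H_1$, put $h=x-x'$, $k=P_CVx-P_CVx'$ and $l=Gx-Gx'$. Let $\hat h,\hat k$ be the increments of $V,U$ corresponding to $h,k$. The projection inequality gives
$$\langle k-\hat h,k\rangle\le0,\qquad(1-\tau)\langle l-h,l\rangle+\tau\langle l-\hat k,l\rangle\le0.$$
Applying (2.5) to both, with $\iota=1-t/2$ and $\iota'=1-s/2$, yields
$$\|l\|^2\le\|h\|^2-(1-\tau)\|h-l\|^2-\tau\big(\iota\|h-k\|^2+\iota'\|k-l\|^2\big).$$
Here $\iota+\iota'>0$, and the last bracket equals
$$\frac{\iota\iota'\|h-l\|^2+\|\iota(h-k)-\iota'(k-l)\|^2}{\iota+\iota'}.$$
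Thus $\|l\|^2\le\|h\|^2-\rho\|h-l\|^2$. The same argument applies to $\bar G$. In particular, both mappings are nonexpansive.

The sets $F(G)$ and $F(\bar G)$ consist of the first coordinates of $\Omega$ and $\bar\Omega$. Let $(p,q)\in\Sigma$ with $p=P_{\mathfrak I}u$. By Lemma 2.5, the difference of the two coordinates equals $p-q$ on $\Omega$ and $D(p-q)$ on $\bar\Omega$. Hence the first coordinates of $\Sigma$ form the closed convex set
$$\Sigma_1=\{x\in F(G):Dx\in F(\bar G)\}.$$

With $k_n=x_n-\eta D^*(I-\bar G)Dx_n$, we have
$$\|v_n-p\|^2\le\|x_n-p\|^2-\eta(1-\eta\|D\|^2)\|(I-\bar G)Dx_n\|^2-\rho\|k_n-v_n\|^2.$$
Put $e_n^2=\|(I-\bar G)Dx_n\|^2+\|k_n-v_n\|^2$. This inequality and demiclosedness give properties (a)–(c) from the proof of Theorem 3.1, with $\mathbf z_n=x_n$, $\mathbf v_n=v_n$, $\mathbf p=p$ and $\Sigma_1$ in place of $\Sigma$. Steps 3–5 of that proof apply with the second coordinate omitted. □

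**Remark 4.4.** Theorem 3.1 of [21] allows arbitrary $c_n\in[0,1]$, but some restriction is needed. Take $C=Q=\mathbb R$, let $D,S$ and all four operators be zero, and put $T=I$, $u=1$, $\alpha_n=1/(n+1)$ and $\beta_n=c_n=1-\alpha_n$. Then (1.2) gives
$$x_{n+1}-\tfrac12=(1-\alpha_n)^2(x_n-\tfrac12)+\tfrac12\alpha_n^2.$$
So $x_n\to1/2$, although $\mathfrak I=\{0\}$. The example also shows that boundedness of the ratio in (iv) would not suffice in Theorem 4.3.

## 5. Numerical Results

The following examples can be computed in closed form. Let $C=Q=H_1=H_2=\mathbb R$, $T=S=I$, $u=x_1=1$, $\alpha_n=1/(n+1)$, $\beta_n=1-\alpha_n$ and $c_n=1/2$. If the first line of (1.2) reads $v_n=mx_n$, then
$$x_n=\frac{1+m+\dots+m^{n-1}}n.\tag{5.1}$$

First take $A=B=I$, $\lambda=3$, $\mu=1/4$ and $D=\bar A=\bar B=0$. Then $\Sigma=\{(0,0)\}$ and $s+t=13/4<4$, while $(4-s)(4-t)=15/4<4$. The undamped iteration has $m=-3/2$ and diverges. Theorem 4.3 allows $\tau=2/5$, which gives $m=0$. Table 1 lists values of (5.1).

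| $n$ | Iteration (1.2) | Theorem 4.3, $\tau=2/5$ |
|---|---|---|
| 2 | −0.250 | 0.500 |
| 5 | 0.688 | 0.200 |
| 10 | −2.267 | 0.100 |
| 20 | −66.485 | 0.050 |

*Table 1. Values of $x_n$, rounded to three decimals.*

Next take $A=B=0$, $D=\bar A=\bar B=I$ and $\bar\lambda=\bar\mu=3$. Again $\Sigma=\{(0,0)\}$, but now $\bar s+\bar t=6$. In (1.2) we have $m=1+3\eta$, so the iteration diverges for every $\eta>0$. The zero operator is inverse strongly monotone with every modulus, so (H1) holds, and (3.1) converges to $(0,0)$.

## 6. Conclusion

For consistent split general systems with four inverse strongly monotone operators, the restriction (1.3) can be replaced by (1.4). In infinite dimensions, no method based on operator evaluations covers a larger range. Within the triangle $s+t\le4$, except at the point $(2,2)$, the second system needs only monotone Lipschitz operators and has no parameter restriction. We have not studied rates of convergence, and Theorem 3.2 makes no assertion about a fixed finite dimension.
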